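\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eor}{\hfill{\small$\blacksquare$}}

\title{Stochastic Generalized Belief Propagation\\ Beats Treewidth on Typical Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With alphabet size $d$, a message of generalized belief propagation (GBP) that leaves a region $P$ costs $d^{|P|}$ operations, and the junction tree algorithm costs $d^{\mathrm{tw}+1}$ on a model of treewidth $\mathrm{tw}$. The stochastic GBP of Haddadpour et al.\ lowers the exponent of one iteration for some region graphs. Its guarantees need a contraction, and their constants depend on the potentials.

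We determine how far sampled messages can lower the exponent when the potentials are arbitrary. For every Bayesian network with a fixed structure $H$, and with evidence drawn from the network, we approximately sample the posterior and estimate the likelihood in time $\tilde O(d^{\kappa(H)}+\text{input size})$. Here $\kappa$ is the parameter that Li, Razborov and Rossman introduced for finding subgraphs of random graphs. It is about a quarter of the treewidth on complete graphs and a vanishing fraction of it on hypercubes. No contraction, positivity or weak interaction is assumed. We prove that this exponent is optimal, for every structure, among algorithms whose messages are lists of configurations. We also give the exponent of a single message and a version for large junction trees. As a consequence, the posterior of every pairwise network with $n$ hidden bits can be sampled on typical evidence in time $2^{n/4+o(n)}$.
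\end{abstract}

\section{Introduction}
Inference in graphical models is a basic step in decoding, signal processing, vision and diagnosis \cite{pearl,kfl}. The standard methods pass messages between groups of variables called regions. When the regions form a junction tree, the result is exact \cite{ls}. On a general region graph one obtains generalized belief propagation (GBP) \cite{yfw}. In both cases a message leaving a region $P$ costs $d^{|P|}$ operations, where $d$ is the alphabet size.

This cost is hard to reduce in the worst case. Approximate inference is NP-hard \cite{dl}, and under complexity assumptions treewidth governs the running time \cite{csh,marx}. Fast matrix multiplication helps on dense graphs. For $n$ bits with pairwise interactions it gives time about $2^{\omega n/3}$ \cite{williams}, which is at least $2^{2n/3}$.

Many algorithms therefore replace sums by samples (e.g., \cite{kla,im,fcl}). Noorshams and Wainwright \cite{nw} reduced one iteration of pairwise belief propagation from $d^2$ to $d$ operations. Haddadpour, Jafari Siavoshani and Noshad \cite{hjn} carried the idea over to GBP. They observed that several powers of $d$ can be saved, and they described the topologies on which their stochastic GBP (SGBP) achieves a saving. Their description concerns one iteration of one update rule. The number of iterations is bounded only under a contraction, with constants that depend on the potentials. This leaves open the best exponent that sampling can achieve for a given topology. Some assumption on the input is needed, because a single message with $0$--$1$ potentials can encode a worst-case clique search.

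We assume only that the model is correct: it is a Bayesian network, and the evidence is drawn from it. The probability tables are arbitrary and may be deterministic. Our results are as follows.
\begin{itemize}
\item Each message $P\to R$ has an exponent $\kappa_{PR}$ that depends only on the topology. The message can be approximated in time $\tilde O(d^{\kappa_{PR}}+\text{input size})$ under a condition that typical evidence satisfies (Theorem~\ref{thm:message}).
\item No algorithm that passes locally computed lists of configurations has a smaller exponent (Theorem~\ref{thm:converse}).
\item On a junction tree of any size, these messages give the likelihood and posterior samples, with an overhead polynomial in the size of the network (Theorem~\ref{thm:network}).
\end{itemize}
For pairwise networks the total exponent is at most $k/4+2$ on any graph with $k$ vertices, and it is $o(\mathrm{tw})$ on hypercubes. On the $3\times3$ grid studied in \cite{hjn}, sampling the true posterior takes $\tilde O(d^2)$ operations in total, while one SGBP iteration takes order $d^3$.

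The closest earlier work comes from circuit complexity. Rossman \cite{rossman} found the exponent $k/4$ for cliques in random graphs. Li, Razborov and Rossman \cite{lrr} defined $\kappa$ for a general pattern graph and proved a constant-depth lower bound. Rosenthal \cite{rosenthal} gave matching algorithms, based on joining lists of partial solutions, and separated $\kappa$ from treewidth. These results concern random graphs with independent edges and prescribed densities. We use their definitions and their join procedure. Our contribution is that the same exponent suffices for \emph{all} probability tables, and for sampling and counting. The reason is that, after suitable thinning of the alphabets, almost every posterior configuration defines a set of densities of its own. The algorithm also borrows the use of a separate thinning rate for each variable from Dell, Lapinskas and Meeks \cite{dlm}, and the estimation of sums by exponential clocks from Cohen \cite{cohen}. Attaching the clocks to single symbols resembles the perturbations of Hazan, Maji and Jaakkola \cite{hmj}.

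In \S\ref{sec:problem} we state the problem and define the exponent. The algorithm and the main theorems are in \S\ref{sec:alg}, and \S\ref{sec:examples} gives examples. The longer proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}

\subsection{Notation}
Let $\mc X=\{1,\dots,d\}$ with $d\ge2$. A \emph{table} $a$ is a function $\phi_a:\mc X^{V(a)}\to[0,\infty)$. Its set of variables $V(a)$, which may be empty, is its \emph{scope}. For a family $F$ of tables we write
\[
V(F)=\bigcup_{a\in F}V(a),\qquad \Phi_F=\prod_{a\in F}\phi_a,\qquad Z_F=d^{-|V(F)|}\sum_{x\in\mc X^{V(F)}}\Phi_F(x).
\]
Thus $Z_F$ is an average, and $Z_\varnothing=1$. For weights $\beta_a$ we put $\beta(F)=\sum_{a\in F}\beta_a$, and for positive constants $c_a$ we put $c_F=\prod_{a\in F}c_a$. The symbol $\log$ has base $2$, and $\tilde O$ hides powers of $\log d$. Real arithmetic, comparisons and drawing an exponential random variable have unit cost.

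\subsection{Graphical Model}
Consider a Bayesian network with $N$ nodes. Its hidden nodes $X_v$ take values in $\mc X$, and its observed nodes $Y_i$ take values in arbitrary finite sets. Evidence $y$ with $p(y)>0$ determines one table for each node:
\[
\phi_v=d\cdot p(x_v\mid\text{parents}),\qquad \phi_i=p(y_i\mid\text{parents}).
\]
The scope consists of the hidden variables among the node and its parents. If $\mc M$ is the family of all these tables, then $Z_{\mc M}=p(y)$ and $p(x\mid y)\propto\Phi_{\mc M}(x)$. Our algorithms receive these tables as input. By \emph{typical evidence} we mean that $Y$ is drawn from the network and that error probabilities include this draw.

\begin{definition}
A family $\mc F$ with $Z_{\mc F}>0$ is \emph{$\Gamma$-balanced} if there are constants $c_a>0$ with $c_{\mc F}=Z_{\mc F}$ and $Z_F\le\Gamma c_F$ for all $F\subseteq\mc F$.
\end{definition}

Balance says that the tables do not strongly contradict each other, in the spirit of the conflict measure of \cite{jensen}. It allows zeros and arbitrarily large ratios between entries.

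\begin{lemma}\label{lem:bayes}
There are constants $c_a=c_a(y)>0$ such that $c_{\mc M}=p(y)$ and $\E[Z_F/c_F]\le1$ for every $F\subseteq\mc M$. Hence $\mc M$ is $(2^N/\epsilon)$-balanced with probability at least $1-\epsilon$.
\end{lemma}
\begin{proof}
Order the nodes topologically. Put $c_v=1$ for hidden nodes and $c_i=p(y_i\mid y_{<i})$ for observed nodes, where $y_{<i}$ lists the earlier observations. Then $c_{\mc M}=p(y)$, and
\[
\E\Big[\frac{Z_F}{c_F}\Big]=\sum_{y:p(y)>0}\ \sum_x\ \prod_{v\in F}p(x_v\mid\text{parents})\prod_{v\notin F}\frac1d\ \prod_{i\in F}p(y_i\mid\text{parents})\prod_{i\notin F}p(y_i\mid y_{<i}).
\]
Each node contributes exactly one factor, which is a distribution for that node given earlier nodes. Summing from the last node to the first gives at most $1$. The last claim follows from Markov's inequality and a union bound.
\end{proof}

\begin{remark}\label{rem:group}
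Lemma~\ref{lem:bayes} is the only property of Bayesian networks that our upper bounds use. It remains true if we multiply several tables into one, enlarge a scope, or treat equal blocks of hidden variables as single variables, since these operations preserve the averages. We regroup in this way freely. A \emph{pairwise network on a graph $G$}, without isolated vertices, is a network that can be regrouped into one table per edge. An example is a set of independent hidden variables with an arbitrary noisy observation on each edge.\eor
\end{remark}

\subsection{Parent-to-child Messages}
In the parent-to-child algorithm \cite{yfw}, the message from a region $P$ to a child region $R\subseteq P$ is computed in two steps. A product of factors and incoming messages is summed over $x_{P\setminus R}$, and the result is divided by a function of $x_R$. The expensive step is therefore the computation of
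\begin{equation}\label{eq:message}
m(x_R)=d^{-|P\setminus R|}\sum_{x_{P\setminus R}}\Phi_{\mc N}(x_P)
\end{equation}
for a known family $\mc N$. We discard variables on which no table of $\mc N$ depends, so that $V(\mc N)=P$.

The remaining terms in the belief of $P$ depend only on $x_R$. We collect them in one \emph{outside table} $o$ with scope $R$, which the sender need not know. Throughout,
\[
\mc F=\mc N\cup\{o\},\qquad k=|P|\ge1,\qquad f=|\mc F|,\qquad r=\max_{a\in\mc N}|V(a)|,\qquad b(x)=\frac{\Phi_{\mc F}(x)}{d^kZ_{\mc F}}.
\]
The distribution $b$ is the belief of $P$, and its marginal on $R$ is $b_R\propto m\,\phi_o$. The \emph{boundary} of $F\subseteq\mc F$ is $\partial F=V(F)\cap V(\mc F\setminus F)$.

\begin{definition}[after \cite{lrr}]\label{def:kappa}
For $\beta\in\mathbb R^{\mc F}$ let $\Delta_\beta(F)=|V(F)|-\beta(F)$. We call $\beta$ a \emph{threshold weighting} if $\Delta_\beta(F)\ge0$ for all $F\subseteq\mc F$ and $\Delta_\beta(\mc F)=0$. A \emph{union sequence} is a sequence of subfamilies of $\mc N$ that ends with $\mc N$, and in which each member is a single table or the union of two earlier members. Define
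\[
\kappa(\beta)=\min_{\text{union sequences}}\ \max_{\text{members }F}\Delta_\beta(F),\qquad \kappa_{PR}=\max_{\text{threshold weightings }\beta}\kappa(\beta).
\]
If $R=\varnothing$ and $H$ is the hypergraph of scopes in $\mc N$, we write $\kappa(H)$ for $\kappa_{PR}$.
\end{definition}

For a graph $H$ this is the parameter of \cite{lrr}. That paper also allows vertex weights below $1$, but they do not change the maximum \cite[Theorem~3.8]{rosenthal}.

Three elementary facts will be used. First, threshold weightings are nonnegative, because $\beta_a=k-\beta(\mc F\setminus\{a\})\ge0$. They form a compact convex set. Second, $\Delta_\beta(F)+\Delta_\beta(\mc F\setminus F)=|\partial F|$, so
\begin{equation}\label{eq:boundary}
\Delta_\beta(F)\le|\partial F|.
\end{equation}
Third, $\kappa_{PR}\ge|R|$. To see this, assign each variable to a table that contains it, assigning all of $R$ to $o$, and let $\beta_a$ count the variables assigned to $a$. This is a threshold weighting with $\Delta_\beta(\mc N)=|R|$.

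\subsection{Junction Trees}
We describe a junction tree $\mc T$ as a rooted tree whose leaves are the tables of $\mc M$ and whose internal nodes have at least two children. Let $\mc M_u$ be the family of tables below a node $u$. For a leaf, $R_u$ is its scope. For an internal node,
\[
R_u=V(\mc M_u)\cap V(\mc M\setminus\mc M_u),\qquad P_u=\bigcup_{u'\text{ child of }u}R_{u'}.
\]
The exact message $m_u(x_{R_u})$ is the average of $\Phi_{\mc M_u}$ over the variables outside $R_u$. At the root it equals $p(y)$. At an internal node it is given by \eqref{eq:message} with $P=P_u$ and $R=R_u$, where $\mc N$ consists of the children's messages, those with equal scopes being multiplied together.

Exact computation has exponent $w=\max_u|P_u|$. We define $\kappa(\mc T)$ as the largest of the numbers $\kappa_{P_uR_u}$ at internal nodes and $|R_u|$ at leaves.

\section{List-Based Stochastic GBP Algorithm}\label{sec:alg}
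Number the variables of $P$ as $1,\dots,k$, so that $R=\{1,\dots,\rho\}$. A \emph{prefix} is an assignment $z$ to the first $|z|$ variables, where $\rho\le|z|\le k$. We write $zs$ for its extension by a symbol $s$, and we use the conventions $\xi/0=\infty$ and $1/\infty=0$.

The idea is as follows. Take a configuration $x$ drawn from $b$. If each symbol of variable $v$ is kept with probability about $b(x_v\mid x_{<v})$, then $x$ is kept with probability about $b(x)$. Also delete, from each table, the entries much smaller than its value at $x$. Balance implies that the remaining entries can be joined in some order without any list growing much beyond $d^{\kappa_{PR}}$. We do not know $x$, but up to factors of two there are only polylogarithmically many choices of rates and thresholds, so we try them all.

Given $\Gamma\ge1$ and $0<\epsilon\le1/2$, set
\begin{gather*}
\delta=\frac{\epsilon}{k2^{k+2}},\qquad L=\Big\lceil\frac4{\delta^2}\ln\frac{4d^k}{\delta}\Big\rceil,\qquad T=\Big\lceil\log\frac{(d^k\Gamma)^f}{\delta}\Big\rceil,\\
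K=\frac{2^f\Gamma}{\delta},\qquad B=d^{\kappa_{PR}}\big(8L^2(T+1)\big)^kK^{f+2}.
\end{gather*}

\begin{algorithm}[ht]
\caption{List-based stochastic message from $P$ to $R$.}\label{alg:main}
\begin{enumerate}
\item \emph{Thin the alphabets.} Draw independent mean-one exponential variables $\xi^j_{v,s}$ for $v>\rho$, $s\in\mc X$ and $1\le j\le L$. For $0\le\tau\le T$ let
\[
S_v(\tau)=\{s:\ \min_j\xi^j_{v,s}\le4L\,2^{-\tau}\}.
\]
\item \emph{Join lists.} Let $\bar\phi_a=\max\phi_a$. For $t\in\{0,\dots,T\}^{P\setminus R}$, $\ell\in\{0,\dots,T\}^{\mc N}$ and $F\subseteq\mc N$, let $\Lambda_F(t,\ell)$ be the set of $x\in\mc X^{V(F)}$ with
\[
x_v\in S_v(t_v)\ \text{ for }v\in V(F)\setminus R,\qquad \phi_a(x)\ge2^{-\ell_a}\bar\phi_a\ \text{ for }a\in F.
\]
Call $(t,\ell)$ \emph{cheap} if some union sequence has $|\Lambda_F(t,\ell)|\le B$ for all its members. Compute the union $\Lambda$ of the lists $\Lambda_{\mc N}(t,\ell)$ over all cheap pairs.
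\item \emph{Estimate sums.} For full configurations put $\hat W(x)=\Phi_{\mc N}(x)\mathbf 1[x\in\Lambda]$. For $v=k,\dots,\rho+1$ and $|z|=v-1$ put
\begin{equation}\label{eq:race}
\hat W(z)=\frac{(1-\delta)L}{\sum_{j=1}^L\min_s\big(\xi^j_{v,s}/\hat W(zs)\big)}.
\end{equation}
Output $\hat m(x_R)=d^{\rho-k}\hat W(x_R)$.
\item \emph{Complete.} Starting from $z=x_R$, repeatedly append the symbol $s$ that minimizes $\xi^1_{|z|+1,s}/\hat W(zs)$, breaking ties arbitrarily. Output the resulting configuration $\hat x(x_R)\in\mc X^P$.
\end{enumerate}
\end{algorithm}

The algorithm reads neither $\phi_o$ nor the constants $c_a$.

\begin{theorem}\label{thm:message}
On every input, Algorithm~\ref{alg:main} takes at most
\[
d^{\max(r,\kappa_{PR})}\,(\Gamma\epsilon^{-1}\log d)^{C}
\]
operations, where $C$ depends only on $k$ and $f$. For each fixed outside table such that $\mc F$ is $\Gamma$-balanced, the following hold.
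\begin{itemize}
\item[(i)] With probability at least $1-\epsilon$, we have $\hat m\le m$ everywhere and
\[
\sum_{x_R}\hat m(x_R)\phi_o(x_R)\ge(1-\epsilon)\sum_{x_R}m(x_R)\phi_o(x_R).
\]
\item[(ii)] If $X_R\sim b_R$ is independent of the algorithm, then the law of $\hat x(X_R)$ is within $\epsilon$ of $b$ in total variation.
\end{itemize}
\end{theorem}

The proof is in the Appendix. The next statement quantifies the gain over the exponent $|P|$ of GBP. For $r\ge2$ let
\[
\sigma_r=\max_{0\le z\le1}(z-z^r)=\Big(1-\frac1r\Big)r^{-1/(r-1)}.
\]
Then $\sigma_2=1/4$, $\sigma_3<0.385$, and $1-\sigma_r\sim(\ln r)/r$ for large $r$.

\begin{corollary}\label{cor:gain}
(i) If $\mc N$ consists of two tables, the exponent in Theorem~\ref{thm:message} is $\max(r,|R|)$. The cost is then nearly linear in the size of the input and output.

(ii) If $r\ge2$, then $\kappa_{PR}\le|R|+\sigma_r|P\setminus R|+r$.
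\end{corollary}
\begin{proof}
Part (i) follows from \eqref{eq:boundary}, since $\partial\mc N=R$.

For (ii) we adapt the averaging argument of \cite[\S5.1]{rosenthal}. Let $h=|P\setminus R|$; the case $h=0$ is trivial. Fix a threshold weighting. For $A\subseteq P\setminus R$, let $\mc N[A]$ consist of the tables of $\mc N$ with scope in $A\cup R$, and put $g(A)=\beta(\mc N[A])$. Then $g(P\setminus R)=k-\beta_o\ge h$.

Removing a uniformly random element of $A$ keeps each table with probability at least $1-r/|A|$. So there is a chain $A_0\subset\dots\subset A_h=P\setminus R$ with $|A_j|=j$ and $g(A_{j-1})\ge(1-r/j)g(A_j)$. For $j\ge r$ this gives $g(A_j)\ge h\binom jr/\binom hr$. Hence $g(A_j)\ge hz_j^r$ for every $j$, where $z_j=\max(0,j-r+1)/h$.

Form a union sequence by adding tables one at a time, first those of $\mc N[A_0]$, then those of $\mc N[A_1]$, and so on. Single tables have $\Delta_\beta\le r$, and subfamilies of $\mc N[A_0]$ have $\Delta_\beta\le|R|$. If $\mc N[A_j]\subseteq F\subseteq\mc N[A_{j+1}]$, then
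\[
\Delta_\beta(F)\le|R|+j+1-hz_j^r\le|R|+r+h(z_j-z_j^r).\qedhere
\]
\end{proof}

For comparison, the exponent of one SGBP iteration in \cite[Corollary~1]{hjn} is never below $|R|+\frac12|P\setminus R|$.

\subsection{Optimality of the Exponent}
We compare Algorithm~\ref{alg:main} with all algorithms that store intermediate messages as lists.

\begin{definition}
A \emph{list-passing scheme of size $A$} has a random seed, independent of the evidence. For each $F\subseteq\mc N$ it specifies a set $\mc L_F\subseteq\mc X^{\partial F}$ with $|\mc L_F|\le A$, which is an arbitrary function of the seed and the tables in $F$. A configuration $x$ \emph{survives} if some union sequence has $x_{\partial F}\in\mc L_F$ for all its members.
\end{definition}

Such a scheme may use overlapping regions, unlimited computation, and any rule for sampling or pruning that depends on the tables already absorbed. It may choose the order of the joins after seeing the whole input. Its answer is built from surviving configurations. Algorithm~\ref{alg:main} is a scheme of size $(T+1)^{k+f}B$: let $\mc L_F$ be the projection to $\partial F$ of all lists $\Lambda_F(t,\ell)$ that have at most $B$ elements.

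\begin{theorem}\label{thm:converse}
Fix the scopes of $\mc F$. For every $d$ there is a Bayesian network with independent uniform hidden variables, and one observed node for each scope, with the following property.
\begin{itemize}
\item[(i)] In any list-passing scheme of size $A$, the probability that some configuration of positive posterior probability survives is at most $(2^{k+f}A\,d^{-\kappa_{PR}})^{1/2}$.
\end{itemize}
Suppose further that $R=\varnothing$ and that the scopes of $\mc N$ are the edges of a simple graph $G$ with $\kappa(G)>2$. Then for every $\eta>0$ there are networks of the same form with the following property.
\begin{itemize}
\item[(ii)] No randomized $\mathrm{AC}^0$ circuits of size $O(d^{\kappa(G)-\eta})$ output a configuration of positive posterior probability with probability $1-o(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix a threshold weighting $\beta$. For $a\in\mc F$, the observation $Y_a$ is a subset of $\mc X^{V(a)}$, given by its indicator vector. It contains $X_{V(a)}$, and it contains each other tuple independently with probability $d^{-\beta_a}$. Call $x$ a \emph{solution} if $x_{V(a)}\in Y_a$ for all $a$, and let $\nu$ be the number of solutions. The posterior is uniform on the solutions.

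Let $Q$ be the law under which every tuple lies in $Y_a$ independently with probability $d^{-\beta_a}$, with nothing planted. Since $\beta(\mc F)=k$, we have $p(y)=\nu(y)Q(y)$. At most $d^{2k-|J|}$ pairs of configurations agree exactly on a given set $J\subseteq P$. The tables with scope inside $J$ have total weight at most $|J|$, so both members of such a pair are solutions with $Q$-probability at most $d^{-2k+|J|}$. Therefore $\E_Q\nu^2\le2^k$.

(i) Choose $\beta$ with $\kappa(\beta)=\kappa_{PR}$. Every union sequence has a member $F$ with $\Delta_\beta(F)\ge\kappa_{PR}$. Fix such a family $F$. Under $Q$, the list $\mc L_F$ is independent of the observations outside $F$. At most $Ad^{k-|V(F)|}$ assignments to $V(\mc F\setminus F)$ have their boundary values in $\mc L_F$. Each of them satisfies all observations outside $F$ with probability $d^{-(k-\beta(F))}$. So a solution with $x_{\partial F}\in\mc L_F$ exists with $Q$-probability at most $Ad^{-\Delta_\beta(F)}$.

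Let $\mc S$ be the event that a solution survives. A union bound over $F$ gives $Q(\mc S)\le2^fAd^{-\kappa_{PR}}$. By Cauchy--Schwarz, $p(\mc S)=\E_Q[\nu\mathbf 1_{\mc S}]\le(2^kQ(\mc S))^{1/2}$.

(ii) We may assume $\eta<\kappa(G)-2$. Choose $\beta$ positive on all edges with $\kappa(\beta)>\kappa(G)-\eta$. This is possible by continuity, mixing a maximizer with the threshold weighting $\beta_{uv}=1/\deg u+1/\deg v$. We use the following theorem of \cite{lrr} (see also \cite[\S3.2]{rosenthal}): $\mathrm{AC}^0$ circuits that decide whether $\nu\ge1$, with error $o(1)$ under $Q$, have size at least $d^{\kappa(\beta)-o(1)}$.

Suppose that circuits as in (ii) exist, and fix their random bits by averaging. Append a constant-depth test, of size $\tilde O(d^2)$, that accepts if the output is a solution. The result never accepts when $\nu=0$. Its error under $Q$ is thus at most $\E_Q[\nu\mathbf 1_{\text{reject}}]=p(\text{reject})=o(1)$, which contradicts the quoted theorem.
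\end{proof}

\subsection{Accuracy on the Whole Network}
The errors in Theorem~\ref{thm:message} are one-sided and are measured against the outside table. This lets us compose messages without a contraction.

\begin{theorem}\label{thm:network}
Take any Bayesian network with $N$ nodes, a junction tree $\mc T$ whose regions have at most $w$ variables, and $0<\epsilon\le1/2$. An algorithm using
\[
d^{\kappa(\mc T)}\,(N\epsilon^{-1}\log d)^{C(w)}
\]
operations outputs a number $\hat Z$ and a configuration $\hat X$ with the following properties when $(X,Y)$ is drawn from the network.
\begin{itemize}
\item[(i)] $(1-\epsilon)p(Y)\le\hat Z\le p(Y)$ with probability at least $1-\epsilon$.
\item[(ii)] The laws of $(\hat X,Y)$ and $(X,Y)$ are within $\epsilon$ in total variation.
\end{itemize}
\end{theorem}

The proof is in the Appendix. Part (ii) says that $\hat X$ is an $\epsilon$-accurate posterior sample on average over the evidence, so repeated runs estimate posterior marginals. If the evidence has instead a law bounded by $A\,p(y)$, the failure probability and the total variation error grow by at most the factor $A$.

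\subsection{The Overall Complexity vs.\ GBP}

\begin{corollary}\label{cor:overall}
The guarantees of Theorem~\ref{thm:network} are achieved with the following exponents of $d$.
\begin{itemize}
\item[(i)] $\max(r,\kappa(H))$, for networks whose distinct scopes form a fixed hypergraph $H$ with largest scope size $r$.
\item[(ii)] At most $k/4+2$, for pairwise networks on a fixed graph with $k$ vertices.
\item[(iii)] $O(2^j/j)$, for pairwise networks on the $j$-dimensional hypercube, whose treewidth is $\Theta(2^j/\sqrt j)$.
\item[(iv)] $\max_u|R_u|$, for networks of any size with a binary junction tree.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), make all tables children of the root. Part (ii) follows from Corollary~\ref{cor:gain}(ii). For (iii), the hypercube has $\kappa=\Theta(2^j/j)$ by \cite[Theorem~1.4]{rosenthal}, and its treewidth is computed in \cite{ck}. Part (iv) follows from Corollary~\ref{cor:gain}(i).
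\end{proof}

In (iv) the exponent is that of the largest message. Exact GBP pays for the largest region, which can have $3/2$ times as many variables. The gain also persists for a fixed alphabet.

\begin{corollary}\label{cor:exp}
Fix $q\ge2$, $r\ge2$ and $\eta>0$. Consider Bayesian networks with $N$ nodes, of which $n$ are hidden and $q$-valued, and whose tables each involve at most $r$ hidden variables. The guarantees of Theorem~\ref{thm:network} are achieved in time $q^{(\sigma_r+\eta)n}\,\mathrm{poly}(N/\epsilon)$.
\end{corollary}
\begin{proof}
Fix an integer $k\ge\max(r,r/\eta)$. Add fewer than $k$ isolated hidden nodes so that $k$ divides $n$. Split the hidden nodes into $k$ equal blocks, each regarded as one variable with alphabet size $d=q^{n/k}$. Regroup the tables into one table for each set of $r$ blocks, at cost $d^r\,\mathrm{poly}(N)$. By Remark~\ref{rem:group}, Corollary~\ref{cor:overall}(i) applies. By Corollary~\ref{cor:gain}(ii), the exponent of $d$ is at most $\sigma_rk+r\le(\sigma_r+\eta)k$.
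\end{proof}

\begin{remark}
Both typicality and approximation matter. Let $A_e$ be arbitrary $0$--$1$ tables on the edges of a graph, and take uniform hidden variables. If a binary observation on $e$ equals $1$ with probability $A_e$, then deciding whether the all-ones evidence is possible is worst-case coloured subgraph isomorphism. If it equals $1$ with probability $(1+A_e)/3$, then every evidence vector has probability bounded below independently of $d$. Since $A_e=2p(1\mid x)-p(0\mid x)$, the exact likelihoods then determine the number of copies of the subgraph.\eor
\end{remark}

\begin{remark}
The constants $C$ and $C(w)$ are large, so our bounds are asymptotic. Theorem~\ref{thm:converse} concerns two restricted models of computation, and we do not claim that Algorithm~\ref{alg:main} has constant depth. On a region graph with cycles, Theorem~\ref{thm:message} applies to every update whose tables are balanced, but we do not show that the GBP iterates stay balanced or converge.\eor
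\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A General Example}
\begin{example}
Let $g:\{0,1\}^n\to\{0,1\}^{\mathrm{poly}(n)}$ be any function in which each output bit depends on at most $r$ input bits. A uniform input $X$ and the output $g(X)$ form a Bayesian network. Corollary~\ref{cor:exp} therefore finds an almost uniform preimage of $g(X)$, with high probability, in time $2^{(\sigma_r+o(1))n}$.

The fraction saved in the exponent is about $(\ln r)/r$. Savings of this order \cite{vw}, and of order $(\log r)^2/r$ \cite{ly}, are known for \emph{random} $r$-SAT formulas. An attack that lists partial preimages was considered by Goldreich for his candidate one-way function \cite{goldreich}. In the present bound both the wiring and the predicates are arbitrary.

Noise is allowed as well. With $r=2$ we obtain posterior sampling in time $2^{n/4+o(n)}$ for the two-community stochastic block model with independent labels, and for binary synchronization on any graph, at every noise level.\eor
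\end{example}

\subsection{An Example with Small Regions}
\begin{example}
Take a pairwise network on the $3\times3$ grid, numbered row by row. For the plaquette message with $P=\{1,2,4,5\}$ and $R=\{4,5\}$, the known tables have scopes $14$, $12$ and $25$. Adding them in this order keeps every boundary of size two, so $\kappa_{PR}=2$ by \eqref{eq:boundary}. The exponent of this update is $4$ for GBP and $3$ for SGBP \cite{hjn}.

In fact the whole grid has $\kappa\le2$. Fix a threshold weighting, and first join the two edges at each corner. Such a pair $F$ satisfies $3-\beta(F)=\Delta_\beta(F)\le2$ by \eqref{eq:boundary}. Regard it as one edge of weight $\beta(F)-1\ge0$ between the neighbours of the corner. This does not change $\Delta_\beta$ on unions, and it leaves a graph on five vertices with total weight $5$.

Repeatedly deleting a vertex of least weighted degree gives sets $A_2\subset A_3\subset A_4\subset A_5$ with $|A_j|=j$. Their induced weights satisfy $g_2\ge\frac12$, $g_3\ge\frac32$, $g_4\ge3$ and $g_5=5$. Pass from $A_j$ to $A_{j+1}$ one edge at a time, beginning with the heaviest new edge. After that edge the weight is at least $(1-1/j)g_j+g_{j+1}/j$. For $j=2,3,4$ this is at least $1$, $2$ and $\frac72$, on at most $3$, $4$ and $5$ vertices respectively. Hence $\Delta_\beta\le2$ throughout.

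So for fixed $\epsilon$ the true posterior of this network is sampled in $\tilde O(d^2)$ operations, which is nearly linear in the size of its tables.\eor
\end{example}

\appendices
\section{Proofs}
We prove three lemmas and then the two remaining theorems. Write $\kappa=\kappa_{PR}$. The first lemma turns approximate weightings into threshold weightings.

\begin{lemma}\label{lem:weights}
Let $\alpha\in(-\infty,1]^P$, $\gamma\in\mathbb R^{\mc F}$ and $\theta\ge0$. Suppose that $\alpha(P)=\gamma(\mc F)$ and that $\alpha(V(F))-\gamma(F)\ge-\theta$ for all $F\subseteq\mc F$. Then there is a union sequence all of whose members satisfy
\begin{equation}\label{eq:weights}
|V(F)\cap R|+\alpha(V(F)\setminus R)-\gamma(F)\le\kappa+f\theta.
\end{equation}
\end{lemma}
\begin{proof}
Assign each variable to a table that contains it, assigning all of $R$ to $o$. For each $v$, add $1-\alpha_v\ge0$ to the weight of its table, and call the result $\gamma'$. Then $\gamma'(\mc F)=k$.

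The variables assigned to a family $F$ lie in $V(F)$, so $\Delta_{\gamma'}(F)\ge\alpha(V(F))-\gamma(F)\ge-\theta$. If $F\subseteq\mc N$, they lie in $V(F)\setminus R$, so the left side of \eqref{eq:weights} is at most $\Delta_{\gamma'}(F)$.

Put $\gamma''_a=\gamma'_a-\theta$. Then $\Delta_{\gamma''}\ge0$ on all families. Among the vectors $\beta\ge\gamma''$ with $\Delta_\beta\ge0$, choose one that maximizes $\beta(\mc F)$. Every table lies in a family with $\Delta_\beta=0$, since otherwise its weight could be increased. The function $\Delta_\beta$ is submodular and nonnegative, so a union of such families again has $\Delta_\beta=0$. Hence $\beta$ is a threshold weighting.

The numbers $\beta_a-\gamma''_a$ are nonnegative and sum to $f\theta$. Therefore $\Delta_{\gamma'}(F)\le\Delta_{\gamma''}(F)\le\Delta_\beta(F)+f\theta$. A union sequence that attains $\kappa(\beta)\le\kappa$ proves the claim.
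\end{proof}

Now suppose that $\mc F$ is $\Gamma$-balanced with constants $c_a$. For $x$ with $b(x)>0$, define
\[
\pi_v(x)=b(x_v\mid x_{<v}),\qquad U_F(x)=\frac{c_F}{\Phi_F(x)}\prod_{v\in V(F)}d\,\pi_v(x).
\]
Note that $U_{\mc F}(x)=1$. Call $x$ \emph{good} if $b(x)\ge\delta d^{-k}$ and $U_F(x)\ge1/K$ for all $F\subseteq\mc F$. This notion does not depend on the random choices of the algorithm.

For a prefix $z$, let $W(z)$ be the sum of $\Phi_{\mc N}$ over its full extensions. Then $m(x_R)=d^{\rho-k}W(x_R)$, and $\pi_v(x)=W(x_{\le v})/W(x_{<v})$ for $v>\rho$. Call a prefix $z$ \emph{visible} if $W(z)>0$ and
\[
\min_j\xi^j_{v,z_v}\le4L\,\frac{W(z_{\le v})}{W(z_{<v})}\qquad\text{for all }\rho<v\le|z|.
\]

\begin{lemma}\label{lem:list}
The good configurations have $b$-probability at least $1-2\delta$. Moreover, on an event $\mc E_1$ of probability at least $1-\delta$, the set $\Lambda$ contains every good visible configuration.
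\end{lemma}
\begin{proof}
For $X\sim b$,
\[
\E\Big[\frac1{U_F(X)}\Big]=\sum_{x:b(x)>0}\frac{\Phi_F(x)}{c_F\,d^{|V(F)|}}\prod_{v\notin V(F)}\pi_v(x)\le\frac{Z_F}{c_F}\le\Gamma.
\]
For the first inequality, fix $x_{V(F)}$ and sum over the other coordinates from last to first. By Markov's inequality, $U_F(X)<1/K$ has probability at most $2^{-f}\delta$. Also $b(X)<\delta d^{-k}$ has probability at most $\delta$. This proves the first claim.

For $F\subseteq\mc N$, let $\Sigma_F(t)$ be the sum of $\Phi_F$ over all assignments with $x_v\in S_v(t_v)$ for $v\in V(F)\setminus R$. A symbol lies in $S_v(\tau)$ with probability at most $4L^22^{-\tau}$, independently for different $v$. Hence
\[
\E\,\Sigma_F(t)\le(4L^2)^k\,\Gamma c_F\,d^{|V(F)|}\prod_{v\in V(F)\setminus R}2^{-t_v}.
\]
Let $\mc E_1$ be the event that no $\Sigma_F(t)$ exceeds $2^f(T+1)^k/\delta$ times this bound. By Markov's inequality and a union bound, $\Pr(\mc E_1)\ge1-\delta$.

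Fix a good $x$, and set $t_v=\lfloor\log(1/\pi_v(x))\rfloor$ and $\ell_a=\lceil\log(\bar\phi_a/\phi_a(x))\rceil$. These numbers lie in $\{0,\dots,T\}$. For $t_v$ this follows from $\pi_v(x)\ge b(x)\ge\delta d^{-k}$. For $\ell_a$, note that $\bar\phi_a\le d^kZ_{\{a\}}\le d^k\Gamma c_a$ for all $a\in\mc F$, while $\Phi_{\mc F}(x)=d^kc_{\mc F}b(x)\ge\delta c_{\mc F}$. Thus
\[
\prod_{a\in\mc F}\frac{\bar\phi_a}{\phi_a(x)}\le\frac{(d^k\Gamma)^f}{\delta},
\]
and each factor on the left is at least $1$.

Apply Lemma~\ref{lem:weights} with
\[
\alpha_v=\log_d(d\,\pi_v(x)),\qquad\gamma_a=\log_d(\phi_a(x)/c_a),\qquad\theta=\log_dK.
\]
Its hypotheses hold because $\alpha(V(F))-\gamma(F)=\log_dU_F(x)$. We obtain a union sequence whose members satisfy
\begin{equation}\label{eq:sequence}
\frac{c_F\,d^{|V(F)|}}{\Phi_F(x)}\prod_{v\in V(F)\setminus R}\pi_v(x)\le d^{\kappa}K^f.
\end{equation}
Every element of $\Lambda_F(t,\ell)$ contributes at least $2^{-f}\Phi_F(x)$ to $\Sigma_F(t)$, and $2^{-t_v}\le2\pi_v(x)$. So on $\mc E_1$, for every member $F$ of this sequence, \eqref{eq:sequence} gives
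\[
|\Lambda_F(t,\ell)|\le2^f\cdot\frac{2^f(T+1)^k}{\delta}\,(8L^2)^k\,\Gamma\,d^\kappa K^f\le B.
\]
Thus $(t,\ell)$ is cheap. If $x$ is also visible, then $x\in\Lambda_{\mc N}(t,\ell)$, because $\pi_v(x)\le2^{-t_v}$ and $\phi_a(x)\ge2^{-\ell_a}\bar\phi_a$.
\end{proof}

The set $\Lambda$ depends on the same clocks that appear in \eqref{eq:race}. To handle this dependence we compare $\hat W$ with two deterministic functions. The upper one is $W$. For the lower one, put $W^-(x)=\Phi_{\mc N}(x)\mathbf 1[x\text{ is good}]$ on full configurations. For shorter prefixes put $W^-(z)=\sum_sW^-(zs)$ if this sum is at least $W(z)/2$, and $W^-(z)=0$ otherwise.

The difference $D=W-W^-$ is nonnegative and satisfies $D(z)\le2\sum_sD(zs)$ in both cases. The $b$-probability of a prefix $z$ is $\phi_o(z_R)W(z)/(d^kZ_{\mc F})$. Iterating the inequality for $D$ and using Lemma~\ref{lem:list}, we get
\begin{equation}\label{eq:loss}
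\E_{X\sim b}\Big[1-\frac{W^-(X_{\le v})}{W(X_{\le v})}\Big]\le2^{k+1}\delta\qquad(\rho\le v\le k).
\end{equation}
Let $\lambda=(1-\delta)/(1+\delta)$, so that $\lambda^k\ge1-2k\delta$. We will use a standard fact about independent mean-one exponentials $\xi_s$ and a nonzero vector $u\ge0$. The minimum of $\xi_s/u_s$ is exponential with rate $\|u\|_1$, and it is attained at $s$ with probability $u_s/\|u\|_1$.

\begin{lemma}\label{lem:race}
There is an event $\mc E$ of probability at least $1-2\delta$ on which the following hold.
\begin{itemize}
\item[(a)] $\hat W(z)\le W(z)$ for every prefix $z$.
\item[(b)] $\hat W(z)\ge\lambda^{k-|z|}W^-(z)$ for every visible prefix $z$.
\item[(c)] If $z$ is visible, $|z|=v-1<k$, and $s$ minimizes $\xi^1_{v,s}/W(zs)$, then $zs$ is visible.
\end{itemize}
\end{lemma}
\begin{proof}
For each prefix $z$ with $|z|=v-1<k$, consider the vectors $u=(W(zs))_s$ and $u=(W^-(zs))_s$. Let $\mc E_2$ be the event that all the nonzero ones satisfy
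\begin{equation}\label{eq:gamma}
(1-\delta)L\le\|u\|_1\sum_{j=1}^L\min_s\frac{\xi^j_{v,s}}{u_s}\le(1+\delta)L.
\end{equation}
The middle term is a sum of $L$ independent mean-one exponentials. By the Chernoff bound, \eqref{eq:gamma} fails with probability at most $2e^{-\delta^2L/4}$. There are at most $2d^k$ vectors, so $\Pr(\mc E_2)\ge1-\delta$. Put $\mc E=\mc E_1\cap\mc E_2$.

The right side of \eqref{eq:race} is nondecreasing in each $\hat W(zs)$. So (a) follows by downward induction on $|z|$ from the left inequality in \eqref{eq:gamma}. For (c), the right inequality gives $\xi^1_{v,s}\le2L\,W(zs)/W(z)$.

We prove (b) by downward induction as well. For $|z|=k$ it is Lemma~\ref{lem:list}. Let $z$ be visible with $|z|=v-1<k$. We may assume $W^-(z)>0$, so that $u=(W^-(zs))_s$ has $\|u\|_1=W^-(z)\ge W(z)/2$. For each $j$, let $s_j$ minimize $\xi^j_{v,s}/u_s$. By \eqref{eq:gamma},
\[
\xi^j_{v,s_j}\le2L\,\frac{u_{s_j}}{\|u\|_1}\le4L\,\frac{W(zs_j)}{W(z)}.
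\]
Hence $zs_j$ is visible, and $\hat W(zs_j)\ge\lambda^{k-v}u_{s_j}$ by induction. The denominator in \eqref{eq:race} is therefore at most $\lambda^{v-k}(1+\delta)L/W^-(z)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:message}]
\emph{Running time.} Step 1 costs $O(kdL(T+1))$. There are at most $(T+1)^{k+f}$ pairs $(t,\ell)$. For each pair, compute the lists of single tables in time $O(d^r)$, and keep those of size at most $B$.

The list $\Lambda_{F\cup F'}$ consists of the consistent pairs from $\Lambda_F$ and $\Lambda_{F'}$. Whenever two lists have been kept and the union of their families has not been tried, sort both by their common variables and enumerate the consistent pairs. Stop if there are more than $B$ of them, and keep the new list otherwise. This takes at most $2^f$ joins, each of cost $O(B\log B)$. It produces $\Lambda_{\mc N}(t,\ell)$ exactly when the pair is cheap.

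Thus $|\Lambda|\le(T+1)^{k+f}B$. Steps 3 and 4 need only the prefixes of elements of $\Lambda$, since $\hat W$ vanishes elsewhere. After sorting they cost $O(kL|\Lambda|)$. Writing the output costs $O(d^{|R|})$, and $|R|\le\kappa$. Finally, $L$, $T$, $K$ and $\log B$ are bounded by fixed powers of $\Gamma\epsilon^{-1}\log d\ge2$. This gives the stated bound.

\emph{Accuracy of the message (part (i)).} On $\mc E$ we have $\hat m\le m$ by Lemma~\ref{lem:race}(a). Every prefix of length $\rho$ with $W>0$ is visible. By Lemma~\ref{lem:race}(b) and \eqref{eq:loss} with $v=\rho$,
\[
\frac{\sum\hat m\,\phi_o}{\sum m\,\phi_o}\ge\lambda^k(1-2^{k+1}\delta)\ge1-(2k+2^{k+1})\delta\ge1-\epsilon.
\]
Also $\Pr(\mc E)\ge1-2\delta\ge1-\epsilon$.

\emph{Accuracy of the sample (part (ii)).} Let $X^*$ be obtained from $X_R$ by Step 4, with the same clocks but with $W$ in place of $\hat W$. Different variables have independent clocks, so $X^*\sim b$.

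For $x$ with $b(x)>0$, let $\mc A_x$ be the event that $X_R=x_R$ and
\[
\frac{\xi^1_{v,x_v}}{\lambda^kW^-(x_{\le v})}<\frac{\xi^1_{v,s}}{W(x_{<v}s)}\qquad\text{for all }v>\rho\text{ and }s\ne x_v.
\]
On $\mc A_x$ we have $X^*=x$, so these events are disjoint. On $\mc A_x\cap\mc E$, all prefixes of $x$ are visible by Lemma~\ref{lem:race}(c). Parts (a) and (b) of that lemma then show that $\hat x(X_R)=x$. Moreover,
\[
\Pr(\mc A_x)\ge b_R(x_R)\prod_{v>\rho}\frac{\lambda^kW^-(x_{\le v})}{W(x_{<v})}=b(x)\prod_{v>\rho}\frac{\lambda^kW^-(x_{\le v})}{W(x_{\le v})}.
\]
Sum over $x$, using \eqref{eq:loss} and the inequality $\prod a_v\ge1-\sum(1-a_v)$ for $a_v\in[0,1]$. This gives
\[
\Pr\big(\hat x(X_R)\ne X^*\big)\le k(2k+2^{k+1})\delta+2\delta\le k2^{k+2}\delta=\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Put $\epsilon'=\epsilon/(4N)$ and $\Gamma=N2^{2^w+1}/\epsilon'$.

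\emph{The evidence.} An internal node $u$ partitions $\mc M$ into at most $2^w+1$ groups. One group is $\mc M\setminus\mc M_u$, which may be empty. Each of the others is the union of the $\mc M_{u'}$ over the children $u'$ with a given scope $R_{u'}$. Over all internal nodes, at most $N2^{2^w+1}$ families $F$ are unions of groups at one node. By Lemma~\ref{lem:bayes}, with probability at least $1-\epsilon'$ they all satisfy $Z_F\le\Gamma c_F$. Fix such evidence, and let $Z=p(y)$.

\emph{The upward pass (part (i)).} Process the internal nodes $u_1,\dots,u_J$, where $J\le N$, with children before parents. Start from $\mc M^{(0)}=\mc M$. To obtain $\mc M^{(i)}$, replace the current tables of the children of $u=u_i$ by the output $\hat m$ of Algorithm~\ref{alg:main}, run with parameters $2\Gamma$ and $\epsilon'$. (If $P_u$ is empty, just multiply.) Let $Z^{(i)}=Z_{\mc M^{(i)}}$. We maintain two properties:
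\begin{itemize}
\item each current table is pointwise at most the exact message of its node;
\item $(1-\epsilon')^iZ\le Z^{(i)}\le Z$.
\end{itemize}

Suppose they hold before step $i$. Let $\phi_o$ be the product of the current tables not below $u$, averaged over the variables outside $R_u$. The tables of the local family $\mc F$ correspond to the groups at $u$, and $Z_{\mc F}=Z^{(i-1)}$.

A variable that has been averaged out within one group occurs in no other group. So if all messages were exact, the average of a subfamily of $\mc F$ would equal $Z_F$ for the corresponding union of groups $F$. By the first property, it is at most $Z_F\le\Gamma c_F$.

Give each local table the product of the constants in its group, and multiply the constant of $o$ by $Z^{(i-1)}/Z\in[\frac12,1]$. These constants show that $\mc F$ is $2\Gamma$-balanced. The table $\phi_o$ is fixed before the clocks of step $i$ are drawn. Hence the conclusion of Theorem~\ref{thm:message}(i) holds with probability at least $1-\epsilon'$, and it implies both properties after step $i$.

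Output $\hat Z=Z^{(J)}$, the number obtained at the root. Except with probability $(N+1)\epsilon'$, the evidence is as above and all steps succeed. This proves (i).

\emph{The downward pass (part (ii)).} At each internal node, run Algorithm~\ref{alg:main} again on the same input with new clocks. For $i=J,\dots,1$, use Step 4 of the new run to assign the variables of $P_{u_i}\setminus R_{u_i}$, given those of $R_{u_i}$. This defines $\hat X$.

Condition on a successful upward pass. Let $\mu_i\propto\Phi_{\mc M^{(i)}}$, so that $\mu_0$ is the posterior and $\mu_J$ is trivial. Let $\mu'_i$ be the marginal of $\mu_{i-1}$ on the variables of $\mc M^{(i)}$. Replacing $m$ by $\hat m$ decreases the unnormalized weights of $\mu'_i$ and keeps at least a fraction $1-\epsilon'$ of their total. So $\mu_i$ and $\mu'_i$ are within $\epsilon'$ in total variation.

Write $P=P_{u_i}$ and $R=R_{u_i}$. Under $\mu_{i-1}$, the variables of $R$ have the local law $b_R$, and the variables of $P\setminus R$ have conditional law $b(\cdot\mid x_R)$ given all the others. By Theorem~\ref{thm:message}(ii), completing a sample of $\mu'_i$ gives a law within $\epsilon'$ of $\mu_{i-1}$. Each step therefore adds at most $2\epsilon'$ to the error. The total error is at most $(N+1)\epsilon'+2N\epsilon'\le\epsilon$.

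\emph{Running time.} Every table that occurs has at most $\kappa(\mc T)$ variables, because $|R_u|\le\kappa_{P_uR_u}$ at internal nodes. There are at most $2N$ runs of Algorithm~\ref{alg:main}, each with $k\le w$ and $f\le2^w+1$. Theorem~\ref{thm:message} gives the stated bound.
\end{proof}

\end{document}
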